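# How many classes can be robust at once?

Claude

*Autonomous unpublished manuscript*

## Abstract

Isoperimetric bounds on adversarial robustness usually examine one class at a time, although all classes must share the same space. We ask how many classes of density at most $U$ can simultaneously resist $\ell_\infty$ perturbations of size $\epsilon$ in the unit cube. The answer is $U^\theta$, where $\theta=1/\log_2\frac{2}{1-2\epsilon}$. The upper bound holds in every dimension. Given enough pixels, it is attained when $U^\theta$ is a power of two, and is always attained to within a factor of two. It follows from an analogue of Kraft's inequality: the regions $S_c$ on which a classifier is safe from attack satisfy $\sum_c \operatorname{vol}(S_c)^\theta\le 1$. We find all cases of equality, and prove a stability theorem whose rate is optimal and independent of the dimension. A nearly optimal classifier must behave as if it rounded each pixel to one bit. We also determine the exponent for every distribution of pixel values.

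## 1 Introduction

Shafahi et al. (2018) proved that a class of images in $[0,1]^n$ is vulnerable to small perturbations unless its density bound $U_c$ is large. Their guarantee is weakest in the $\ell_\infty$-norm, which is the norm used most in practice. They observed that it improves when there are many classes, since some class then receives only a small part of the cube. This suggests a packing question. For which bounds $U_1,\dots,U_m$ can *all* the classes be robust?

We answer this question with one inequality. Fix $0<\epsilon<\frac12$, and define $a$ and $\theta\in(0,1)$ by
$$a=\tfrac12-\epsilon,\qquad a^\theta=\tfrac12 .$$
If a classifier has robust accuracy $r_c$ on class $c$, then
$$\sum_{c=1}^m \left(\frac{r_c}{U_c}\right)^{\theta}\le 1. \tag{1}$$
Every complete binary prefix code gives a problem and a classifier for which equality holds. In geometric terms, the best way to divide the cube into $2^k$ equally safe regions is to bisect $k$ coordinates. This is true for every $\epsilon$ and every $n\ge k$.

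For a concrete case, take $\epsilon=0.05$ and 1000 classes of density at most 1000, the smallest bound that lets them have disjoint supports. The isoperimetric inequality of Shafahi et al. shows that some class has robust accuracy at most about $65\%$. We show that the best possible worst-class accuracy, over all such problems, all deterministic classifiers and all dimensions, lies between $34.95\%$ and $35.00\%$.

The main idea is to measure a set and its expansion differently. The set is measured by volume. Its expansion is measured by a product measure designed so that no shape is more economical than an orthant. Section 8 shows that using volume for both loses a power of $U$ for every $\epsilon\neq\frac14$.

### 1.1 Background: Isoperimetry for one set and for many

The $\ell_\infty$ expansion of a single set has a well-developed theory. Bollobás & Leader (1991) studied it on the cube, and Bobkov (1997), Barthe (2004) and Barthe & Huou (2014) treated more general product measures. Andoni et al. (2008) proved a power-law expansion inequality for a specially chosen product measure. Austin (2013) showed that two separated sets are essentially contained in separated sets that depend on boundedly many coordinates.

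For several sets, Gozlan & Herry (2018) give concentration bounds in terms of higher eigenvalues, and Bezrukov & Rovan (1997) bound the cost of cutting a grid into equal parts. The Gaussian multi-bubble theorem of Milman & Neeman (2018) identifies optimal partitions, but it concerns Euclidean perimeter rather than a margin of fixed width. We know of no earlier determination of optimal many-class partitions of the high-dimensional cube at an arbitrary $\ell_\infty$ margin.

In the robustness literature, Fawzi et al. (2018) obtain many-class bounds by applying Gaussian isoperimetry to each class. Pal et al. (2023) relate robustness to the concentration of the data on small sets. For a *given* data distribution, García Trillos et al. (2023) express the optimal multiclass risk as a transport problem. Our measure plays the role of a dual certificate that works for all distributions with the given density bounds.

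Several ingredients are classical. Passing from one dimension to many by Minkowski's inequality is the standard device from hypercontractivity (Bonami, 1970). Bounding packings in a product by a product weight goes back to Shannon (1956). For decision trees, our inequality is essentially the bound of Campbell (1965) on codes with exponential costs. What we prove is that no other classifier can beat that bound.

### 1.2 Notation

The $\epsilon$-expansion of $A\subset[0,1]^n$ is
$$A(\epsilon)=\{x\in[0,1]^n : \|x-y\|_\infty\le\epsilon \text{ for some } y\in A\}.$$
It is compact when $A$ is. We write $\operatorname{vol}$ for Lebesgue measure, $|E|$ for the measure of $E\subset[0,1]$, and $\nu^n$ for the $n$-fold product of a measure $\nu$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\epsilon$.

## 2 Problem setup

There are $m$ classes, with densities $\rho_c\le U_c$ on $[0,1]^n$. A classifier is a Borel map $\mathcal C:[0,1]^n\to\{1,\dots,m\}$.

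**Definition 1.** The *safe region* $S_c$ is the set of points $x$ such that $\mathcal C(\hat x)=c$ for every $\hat x$ in the cube with $\|\hat x-x\|_\infty\le\epsilon$. The *robust accuracy* on class $c$ is $r_c=\int_{S_c}\rho_c$.

The complement of $S_c$ is a projection of a Borel set, so $S_c$ is universally measurable.

We call measurable sets $A_1,\dots,A_m$ *separated* if their $\epsilon$-expansions are disjoint. Equivalently, points of different sets are more than $2\epsilon$ apart. Safe regions are separated. Conversely, separated boxes $A_c$ lie in the safe regions of any classifier that gives the label $c$ to all of $A_c(\epsilon)$.

**Definition 2.** Put $F=[0,1]$, $L=[0,a)$ and $R=(1-a,1]$. A *binary cell* is a product $Q=I_1\times\dots\times I_n$ with each $I_i\in\{F,L,R\}$. Its *length* is the number of factors other than $F$.

The intervals $L$ and $R$ hold the pixel values that an attacker cannot move to the threshold $\frac12$. Reading $L$ as 0, $R$ as 1 and $F$ as a free bit identifies binary cells with subcubes of $\{0,1\}^n$. A cell of length $\ell$ has $\operatorname{vol}(Q)^\theta=2^{-\ell}$.

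## 3 The simple case: images with one pixel

We need a probability measure $\nu$ with $\nu[E(\epsilon)]\ge|E|^\theta$ for all $E$. The two intervals $[0,s)$ and $(s+2\epsilon,1]$ show that the mass to the left of $\epsilon+s$ must lie between $s^\theta$ and $1-(2a-s)^\theta$. We take the midpoint.

Let $\nu$ be the probability measure on $[\epsilon,1-\epsilon]$ given by
$$\nu\big[[\epsilon,\epsilon+s]\big]=G(s):=\tfrac12\left(1+s^\theta-(2a-s)^\theta\right),\qquad 0\le s<2a .$$
It is symmetric about $\frac12$ and has an atom of mass $G(0)>0$ at each endpoint. Between the atoms it has a density, and convexity gives
$$G'(s)=\tfrac\theta2\left(s^{\theta-1}+(2a-s)^{\theta-1}\right)\ \ge\ \theta a^{\theta-1}=\frac{\theta}{2a}=:\kappa .$$
Both $L(\epsilon)$ and $R(\epsilon)$ have mass $\frac12$. Hence $\nu^n[Q(\epsilon)]=\operatorname{vol}(Q)^\theta$ for every binary cell $Q$.

**Lemma 1 (Expansion of one pixel).** *For every compact $E\subset[0,1]$, the deficit*
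$$\operatorname{def}(E):=\nu[E(\epsilon)]-|E|^\theta$$
*is nonnegative.*

*Proof.* First let $E=[u,v]$. There are three cases.

(i) $E(\epsilon)$ contains both atoms. Then $\nu[E(\epsilon)]=1$.

(ii) $E(\epsilon)$ contains exactly one atom, which by symmetry we take to be the left one. Then $v<2a$ and $\nu[E(\epsilon)]=G(v)=v^\theta+\psi(v)$, where
$$\psi(v)=\tfrac12\left(1-v^\theta-(2a-v)^\theta\right)\ \ge\ \tfrac12\theta(1-\theta)(v-a)^2 . \tag{2}$$
The inequality holds because $\psi(a)=\psi'(a)=0$ and $\psi''\ge\theta(1-\theta)$. Since $|E|\le v$, the deficit is nonnegative.

(iii) $E(\epsilon)$ contains neither atom. Then it lies between them, so $\nu[E(\epsilon)]\ge\kappa(|E|+2\epsilon)$. The tangent to $s^\theta$ at $s=a$ gives $|E|^\theta\le\kappa|E|+(1-\theta)/2$. Therefore
$$\operatorname{def}(E)\ \ge\ \frac\theta2\left(\frac{2\epsilon}{a}-\Big(\frac1\theta-1\Big)\right)>0, \tag{3}$$
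because $\frac1\theta-1=\log_2\left(1+\frac\epsilon a\right)\le\frac{\epsilon}{a\ln2}$.

Now cut a general compact set $E$ at every gap longer than $2\epsilon$. This produces finitely many compact *pieces* $E_j$. Their expansions are disjoint, and each piece has the same expansion as its convex hull. Thus
$$\nu[E(\epsilon)]=\sum_j\nu[E_j(\epsilon)]\ge\sum_j|E_j|^\theta\ge|E|^\theta. \qquad\square$$

## 4 What about many pixels?

Inequalities of this form pass to products without loss. We allow general measures and exponents, for use in Section 6.

**Lemma 2 (From one pixel to many).** *Let $0<\lambda\le1$. For $i=1,\dots,n$, let $\mu_i,\nu_i$ be finite Borel measures on $[0,1]$ with $\nu_i[E(\epsilon)]\ge\mu_i[E]^\lambda$ for all compact $E$. Then every compact $A\subset[0,1]^n$ satisfies*
$$(\nu_1\otimes\dots\otimes\nu_n)[A(\epsilon)]\ \ge\ (\mu_1\otimes\dots\otimes\mu_n)[A]^\lambda .$$

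*Proof.* We use induction on $n$. Write points as $(t,z)\in[0,1]\times[0,1]^{n-1}$, and let $\mu',\nu'$ be the products of the last $n-1$ measures. Define the compact sets
$$A_t=\{z:(t,z)\in A\},\qquad E^z=\{t: z\in A_t(\epsilon)\}.$$
Since $\ell_\infty$ balls are products, the slice of $A(\epsilon)$ at $z$ is exactly $E^z(\epsilon)$.

Put $q=1/\lambda$ and $g(t)=\nu'[A_t(\epsilon)]=\int\mathbf 1_{E^z}(t)\,d\nu'(z)$. With norms taken in $L^q(\mu_1)$, the hypothesis and Minkowski's integral inequality give
$$(\nu_1\otimes\nu')[A(\epsilon)]=\int\nu_1[E^z(\epsilon)]\,d\nu'\ \ge\ \int\|\mathbf 1_{E^z}\|_q\,d\nu'\ \ge\ \|g\|_q. \tag{4}$$
By induction $g(t)^q\ge\mu'[A_t]$, so $\|g\|_q\ge(\mu_1\otimes\mu')[A]^\lambda$. $\square$

Together, Lemmas 1 and 2 say that
$$\nu^n[A(\epsilon)]\ge\operatorname{vol}(A)^\theta\quad\text{for every compact }A\subset[0,1]^n. \tag{5}$$

**Theorem 1 (A Kraft inequality for safe regions).** *In every dimension, separated sets $A_1,\dots,A_m\subset[0,1]^n$ satisfy*
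$$\sum_{c=1}^m\operatorname{vol}(A_c)^\theta\le1. \tag{6}$$
*Conversely, suppose that $v_1,\dots,v_m>0$ satisfy one of the following conditions:*

1. *$\sum_c v_c^\theta\le\frac12$, or*
2. *$\sum_c v_c^\theta\le1$ and each $v_c$ is an integer power of $a$.*

*Then for all large $n$ some classifier has $\operatorname{vol}(S_c)\ge v_c$ for every $c$.*

*Proof.* By inner regularity, we may assume that the $A_c$ are compact. Their expansions are disjoint and $\nu^n$ is a probability measure, so summing (5) gives (6).

For the converse, put $\ell_c=\lfloor\log_2v_c^{-\theta}\rfloor$. Under either condition, $\sum_c2^{-\ell_c}\le1$. By Kraft's theorem (1949), there is a binary prefix code with these lengths. If $n\ge\max_c\ell_c$, its words define binary cells. Any two of these cells have $L$ against $R$ in some coordinate, so they are separated. Their volumes are $a^{\ell_c}\ge v_c$. $\square$

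We now pass from volumes to accuracies. We also allow a *randomized* classifier, which returns label $c$ with probability $h_c(x)$. Here the $h_c\geq0$ are Borel and $\sum_ch_c\le1$, so the classifier may abstain. Its robust accuracy is $r_c=\int g_c\rho_c$, where $g_c(x)$ is the infimum of $h_c$ over the points within distance $\epsilon$ of $x$.

**Theorem 2 (The number of robust classes).** *Consider classes with densities $\rho_c\le U_c$ on $[0,1]^n$.*

1. *Every deterministic classifier satisfies $\sum_c(r_c/U_c)^\theta\le1$.*
2. *Every randomized classifier satisfies $\sum_cr_cU_c^{-\theta}\le1$.*
3. *Let $U\ge1$ and $n\ge\theta\log_2U$. The largest number $M$ of classes of density at most $U$ that can all have robust accuracy 1 satisfies*
$$2^{\lfloor\theta\log_2U\rfloor}\le M\le U^\theta .$$

*Proof.* Part 1 follows from (6), since $r_c\le U_c\operatorname{vol}(S_c)$.

For part 2, let $T_s=\{g_c>s\}$. Then $h_c>s$ throughout $T_s(\epsilon)$. Applying (5) to compact subsets of $T_s$ gives
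$$\nu^n[h_c>s]\ \ge\ \operatorname{vol}(T_s)^\theta\ \ge\ U_c^{-\theta}\Big(\int_{T_s}\rho_c\Big)^\theta\ \ge\ U_c^{-\theta}\int_{T_s}\rho_c .$$
Integrating over $s\in[0,1]$ yields $\int h_c\,d\nu^n\ge U_c^{-\theta}r_c$. Now sum over $c$.

The upper bound in part 3 follows. For the lower bound, let $k=\lfloor\theta\log_2U\rfloor$. Take the uniform distributions on the $2^k$ cells that constrain exactly the first $k$ pixels. They have density $a^{-k}\le U$. $\square$

When $m$ is not a power of two, moving the thresholds away from $\frac12$ improves the construction.

**Corollary 1 (Equally safe classes).** *Let $k=\lceil\log_2m\rceil\le n$, and let $v^*$ be the supremum of $\min_c\operatorname{vol}(S_c)$ over all classifiers with $m$ labels. Then*
$$\frac{(1-2\epsilon)^k}{1-2\epsilon\,(2^k/m-1)}\ \le\ m\,v^*\ \le\ (1-2\epsilon)^{\log_2m}.$$
*The two bounds agree when $m=2^k$.*

*Proof.* The upper bound is the inequality $v^*\le m^{-1/\theta}$ from (6).

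For the lower bound, take a full binary tree with $2^k-m$ leaves at depth $k-1$ and the other leaves at depth $k$. Give each leaf weight $v$. Give a node whose children have weights $w_0,w_1$ the weight $w=(w_0+w_1)/(1-2\epsilon)$. Choose $v$ so that the root has weight 1. Then $mv$ is the stated lower bound.

At each node, restrict a pixel not used by its ancestors to $[0,w_0/w)$ for one child and to $(1-w_1/w,1]$ for the other. These intervals are separated. The leaves are therefore separated boxes of volume $v$. $\square$

For $m=1000$ and $\epsilon=0.05$, the bounds are $0.34951\ldots$ and $0.34993\ldots$. To obtain the example in the introduction, enlarge the boxes to disjoint sets of volume $1/m$, and let each class be uniform on its set.

## 5 Which classifiers reach the limit?

Rounding pixels to one bit has been proposed as a defense (Xu et al., 2017). Madry et al. (2017) also found that adversarially trained MNIST networks learn thresholding filters. Near the limit (6), this behavior is forced. We compare sets by the Jaccard distance
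$$J(A,B)=\frac{\operatorname{vol}(A\triangle B)}{\operatorname{vol}(A\cup B)},$$
which remains informative when the sets are very small.

**Theorem 3 (Nearly optimal classifiers binarize).** *Let $A_1,\dots,A_m\subset[0,1]^n$ be separated, with $m\ge2$, and put $w_c=\operatorname{vol}(A_c)^\theta$. If $\sum_cw_c\ge1-\eta$, then there are binary cells $Q_c$ such that*
$$\sum_cw_c\,J(A_c,Q_c)\ \le\ C\sqrt{\eta\ln m},$$
*where $C$ depends only on $\epsilon$.*

*Equality holds in (6) if and only if the sets of positive volume are, up to null sets, binary cells whose subcubes partition $\{0,1\}^n$.*

The proof is in Appendix A. The theorem is in the spirit of the stability of subcubes in the discrete edge-isoperimetric inequality (Ellis, 2011). Our proof accumulates errors along the coordinates of a random point, and needs no theorem on influences.

The rate cannot be improved, even for sets of equal volume. For $0<\tau<1$, rotate the rectangle $[0,a(1+\tau))\times[0,a(1-\tau))$ by quarter turns about the center of the square. This gives four separated rectangles. Products of $j$ such pinwheels give $m=4^j$ separated boxes with
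$$\sum_cw_c=(1-\tau^2)^{j\theta}\ge1-\eta,\qquad \eta:=j\tau^2 .$$
Each box has $j$ sides of length $a(1-\tau)$, so it covers at most a fraction $(1-\tau)^j$ of any binary cell. When $j\tau\le1$, its distance from every cell is therefore at least $j\tau/2=\frac12\sqrt{\eta\log_4m}$.

## 6 What if pixel values are not uniform?

Pixels may be quantized, or mostly dark. It is then natural to bound class densities relative to a product measure other than volume. For a probability measure $\mu$ on $[0,1]^n$ and $0<\lambda\le1$, define
$$K_\lambda(\mu)=\sup\sum_c\mu[A_c]^\lambda,$$
where the supremum runs over finite separated families.

**Theorem 4 (Product formula).** *For all Borel probability measures $\mu_1,\dots,\mu_n$ on $[0,1]$,*
$$K_\lambda(\mu_1\otimes\dots\otimes\mu_n)=\prod_{i=1}^nK_\lambda(\mu_i).$$
*Moreover, each $K_\lambda(\mu_i)$ equals the supremum over separated families of compact intervals.*

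*Proof.* Let $K_i$ denote this last supremum. Products of separated families are separated, so the left side is at least $\prod_iK_i$.

For the reverse inequality, let $H(y)$ be the supremum of $\sum_j\mu_i[I_j]^\lambda$ over separated families of compact intervals in $[0,1]\cap(-\infty,y-\epsilon]$. This function is nondecreasing. It vanishes for $y<\epsilon$ and equals $K_i$ for $y\ge1+\epsilon$.

If $[u,v]\subset[0,1]$ and $y<u-\epsilon$, then $[u,v]$ can be added to any family counted by $H(y)$. Hence
$$H(v+\epsilon)\ge H(y)+\mu_i\big[[u,v]\big]^\lambda .$$
The Stieltjes measure of $H$ therefore gives $[u-\epsilon,v+\epsilon]$ mass at least $\mu_i[[u,v]]^\lambda$. Move all its mass beyond 1 to the point 1, and call the result $\nu_i$.

The measure $\nu_i$ has total mass $K_i$ and satisfies $\nu_i[E(\epsilon)]\ge\mu_i[E]^\lambda$ for compact intervals. Cutting at gaps, as in Lemma 1, extends this to all compact $E$. Apply Lemma 2 and sum over a separated family, as in Theorem 1. This bounds the left side by $\prod_iK_i$. The case $n=1$ gives $K_\lambda(\mu_i)=K_i$. $\square$

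The number of robust classes is thus governed by a packing problem for a single pixel.

**Corollary 2 (The exponent for any pixel distribution).** *Let $\mu$ be a probability measure on $[0,1]$, and put $\theta_\mu=\inf\{\lambda\in(0,1]:K_\lambda(\mu)=1\}$. Let $M_\mu(U)$ be the largest number of perfectly robust classes with density at most $U$ relative to $\mu^n$, over all $n$. Then*
$$M_\mu(U)\le U^{\theta_\mu}\qquad\text{and}\qquad\lim_{U\to\infty}\frac{\ln M_\mu(U)}{\ln U}=\theta_\mu .$$
*Decision trees attain this exponent.*

*Proof.* Note that $K_\lambda(\mu)\ge K_1(\mu)=1$. A perfectly robust class has $\mu^n[S_c]\ge1/U$, so Theorem 4 gives the upper bound.

If $0<\lambda<\theta_\mu$, there are separated intervals with masses $p_j\in(0,1)$ and $\sum_jp_j^\lambda>1$. Let $p=\min_jp_j$. Start with the whole cube, in a sufficiently large dimension. Whenever a box has mass at least $1/(pU)$, split it by restricting an unused pixel to each of these intervals.

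The process ends with separated boxes whose masses lie in $[1/U,1/(pU))$. Each split increases the sum of the $\lambda$-th powers of the masses, which starts at 1. There are therefore at least $(pU)^\lambda$ boxes. Condition $\mu^n$ on each box to obtain the classes. $\square$

## 7 Effect of dimensionality

Corollary 1 assumes at least $\log_2m$ pixels. Theorem 4 also gives exact answers when there are fewer. Let $a_l=(1+2\epsilon)/l-2\epsilon$. When positive, this is the largest common length of $l$ separated open intervals in $[0,1]$.

**Corollary 3 (Balanced grids are optimal).** *Let $j\ge1$ satisfy $a_{j+1}>0$, and let $m=j^{n-i}(j+1)^i$ with $0\le i\le n$. Over all classifiers on $[0,1]^n$ with $m$ labels,*
$$\max_{\mathcal C}\ \min_c\ \operatorname{vol}(S_c)=a_j^{\,n-i}\,a_{j+1}^{\,i}.$$

*Proof.* A grid attains this value. For the upper bound, note that $l$ separated intervals have total length at most $la_l$. By concavity, the uniform measure on $[0,1]$ has $K_\lambda=\max_l\,l\,a_l^\lambda$, where $l$ ranges over the integers with $a_l>0$.

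As a function of $x=\ln l$, the quantity $\ln a_l$ has derivative $-(1+2\epsilon)/(1+2\epsilon-2\epsilon e^x)$. This is decreasing and less than $-1$. We can therefore choose $\lambda\in(0,1)$ with $ja_j^\lambda=(j+1)a_{j+1}^\lambda$. Since $\ln(la_l^\lambda)$ is concave in $x$, this common value is the maximum. Theorem 4 now gives
$$m\min_c\operatorname{vol}(S_c)^\lambda\le K_\lambda^n=m\left(a_j^{\,n-i}a_{j+1}^{\,i}\right)^\lambda. \qquad\square$$

For example, with 16 classes and $\epsilon=0.05$, the best value of $16\min_c\operatorname{vol}(S_c)$ is $0.49$ when $n=2$. It is $0.6561$ for every $n\ge4$. Pixels beyond the fourth help neither the classifier nor the attacker.

## 8 Discussion: Could we have treated one class at a time?

The usual argument bounds each safe region in terms of the volume $f_c$ given to its label, and then uses $\sum_cf_c\le1$. Even an exact solution of the one-set isoperimetric problem would not yield Theorem 2 in this way.

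To see this, take $0<s<1-\epsilon$ and consider the box $[0,s)^k$. It supports a class with $U=s^{-k}$, and its expansion has volume $(s+\epsilon)^k$. A volume count cannot exclude $\lfloor(s+\epsilon)^{-k}\rfloor$ such classes. The exponent it proves is therefore at least
$$\theta_1=\sup_{s}\frac{\ln(s+\epsilon)}{\ln s}.$$

At $s=a$ the ratio equals $\theta$, and its derivative has the sign of $a\ln a-\frac12\ln\frac12$. For $a\in(0,\frac12)$, this vanishes only at $a=\frac14$. Thus $\theta_1>\theta$ whenever $\epsilon\ne\frac14$. As $\epsilon\to\frac12$ we have $\theta\to0$, while $s=\frac14$ shows that $\theta_1>0.2$. The sets that expand least cannot be packed efficiently.

## 9 So... how many classes can be robust?

Under $\ell_\infty$ attacks, the cube has room for $U^\theta$ classes of density $U$. A class uses a share $U_c^{-\theta}$ of this room, just as a codeword of length $\ell$ uses a share $2^{-\ell}$ of a code tree.

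Natural image classes are believed to have very large $U_c$, and in that case the bound permits them to be robust. The converse in Theorem 1 shows that, in high dimensions, no argument based on density bounds alone can say much more.

We have not determined $v^*$ exactly in high dimensions when $m$ is not a power of two. We conjecture that the balanced tree in Corollary 1 is optimal.

## A Proof of Theorem 3

We prove stability first for Lemma 1, then for one step of the induction in Lemma 2, and then for inequality (5). Throughout, $q=1/\theta>1$, and norms are taken in $L^q[0,1]$.

We write $J_\nu$ for the Jaccard distance with the appropriate power of $\nu$ in place of volume. It satisfies the triangle inequality (Marczewski & Steinhaus, 1958). It is unchanged when both sets are multiplied by the same Cartesian factor of positive measure. The zero-dimensional cube is a single point of measure 1.

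For $I\in\{F,L,R\}$ and compact $E\subset[0,1]$, put
$$e_I(E)=|E\triangle I|+\nu[E(\epsilon)\triangle I(\epsilon)].$$

**Lemma 3 (Stability for one pixel).** *Every nonempty compact $E\subset[0,1]$ satisfies*
$$\min\{e_F(E),\ e_L(E)^2,\ e_R(E)^2\}\lesssim\operatorname{def}(E).$$

*Proof.* Since $e_I\le2$, we may assume that $\operatorname{def}(E)$ is smaller than any fixed constant depending on $\epsilon$. Cut $E$ into pieces as in Lemma 1. Then
$$\operatorname{def}(E)=\sum_j\operatorname{def}(E_j)+\Big(\sum_j|E_j|^\theta-|E|^\theta\Big), \tag{7}$$
and each deficit and the last bracket are nonnegative.

Consider a piece $E_j$ with convex hull $[u,v]$. Its deficit is at least that of its hull, so (3) rules out case (iii). In case (i),
$$\operatorname{def}(E_j)=1-|E_j|^\theta\ge\theta(1-|E_j|)=\theta\,e_F(E_j).$$
In case (ii), with the left atom,
$$\operatorname{def}(E_j)=\psi(v)+v^\theta-|E_j|^\theta\ge\psi(v)+\theta(v-|E_j|).$$
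By (2), and because $G$ is Lipschitz near $a$,
$$e_L(E_j)\le|v-a|+(v-|E_j|)+|G(v)-G(a)|\lesssim\sqrt{\operatorname{def}(E_j)}.$$
The right atom is symmetric.

In all cases $|E_j|\ge a/2$, once the deficit is small enough. If there were two or more pieces, the last bracket of (7) would be at least $(2-2^\theta)(a/2)^\theta$. So $E$ is a single piece, and the estimates above prove the lemma. $\square$

The linear estimate for $F$ is what removes the dimension from Theorem 3, because almost all pixels may be of this type.

For a compact set $A\subset[0,1]^n$ of positive volume, define
$$\Delta(A)=\ln\frac{\nu^n[A(\epsilon)]}{\operatorname{vol}(A)^\theta}\ \ge0 .$$

**Lemma 4 (Stability for one step).** *Let $T$ be the first coordinate of a uniform point of $A$, and let $p$ be its density. Put*
$$d=\Delta(A)-\mathbb E\,\Delta(A_T),\qquad h=\int_0^1p\ln p\ \ge 0 .$$
*Then $d\ge0$, and some $I\in\{F,L,R\}$ satisfies*
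$$\mathbb P(T\notin I)+\mathbb E\,J_\nu\big(A(\epsilon),\,I(\epsilon)\times A_T(\epsilon)\big)\ \lesssim\ d+\sqrt{dh}. \tag{8}$$

*Proof.* We use the slices $A_t$ and $E^z$ from Lemma 2. Normalize by setting
$$\sigma=\frac{\nu^{n-1}}{\nu^n[A(\epsilon)]},\qquad g(t)=\sigma[A_t(\epsilon)],\qquad\pi=\frac{g^q}{\|g\|_q^q}.$$
Since $p(t)=\operatorname{vol}(A_t)/\operatorname{vol}(A)$, we have
$$d=\mathbb E[\theta\ln p(T)-\ln g(T)]=\theta\,\mathrm{KL}(p\,\|\,\pi)-\ln\|g\|_q, \tag{9}$$
where $\mathrm{KL}$ is relative entropy. By (4), $\|g\|_q\le1$. Both terms on the right of (9) are thus nonnegative, and (4) becomes
$$1=\int\nu[E^z(\epsilon)]\,d\sigma\ \ge\ \int\|\mathbf 1_{E^z}\|_q\,d\sigma\ \ge\ \|g\|_q\ \ge\ 1-d. \tag{10}$$
The left side of (8) is at most 2, so we may assume that $d$ is smaller than any fixed constant depending on $\epsilon$.

*Step 1: most fibers have the same type.* Let $W=\{z:E^z\ne\emptyset\}$. Every nonempty $E$ has $\nu[E(\epsilon)]\ge\min\{G(0),2\epsilon\kappa\}$. Hence (10) gives
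$$\sigma[W]\lesssim1,\qquad\int\operatorname{def}(E^z)\,d\sigma\le d.$$
Assign to each $z\in W$ the type $I$ that attains the minimum in Lemma 3 for $E^z$, breaking ties in a fixed order. By strict convexity of $L^q$,
$$\zeta:=\min_{I\ne I'}\big(\|\mathbf 1_I\|_q+\|\mathbf 1_{I'}\|_q-\|\mathbf 1_I+\mathbf 1_{I'}\|_q\big)>0 .$$
Let $W_I$ consist of the points $z$ of type $I$ with $\|\mathbf 1_{E^z}-\mathbf 1_I\|_q\le\zeta/8$. By Lemma 3, points of $W$ outside these three sets have deficit bounded below by a positive constant. Their total mass is therefore $\lesssim d$.

For $I\ne I'$, let $\alpha=\min\{\sigma[W_I],\sigma[W_{I'}]\}$. In the integral $g=\int\mathbf 1_{E^z}\,d\sigma$, set aside a submeasure of mass $\alpha$ on each of $W_I$ and $W_{I'}$. Their joint contribution has norm at most $\alpha(\|\mathbf 1_I+\mathbf 1_{I'}\|_q+\zeta/4)$. By Minkowski's inequality and (10), the remainder has norm at most $1-\alpha(\|\mathbf 1_I\|_q+\|\mathbf 1_{I'}\|_q-\zeta/4)$. Thus $\|g\|_q\le1-\alpha\zeta/2$, and so $\alpha\lesssim d$.

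Choose $I$ to maximize $\sigma[W_I]$. We have shown that $\sigma[W\setminus W_I]\lesssim d$. Lemma 3 and the Cauchy–Schwarz inequality now give
$$\omega:=\int_We_I(E^z)\,d\sigma\ \lesssim\ \begin{cases}d,&I=F,\\ \sqrt d,&I\in\{L,R\}.\end{cases} \tag{11}$$

*Step 2: from fibers to slices.* Since $A_t(\epsilon)\subset W$, Fubini's theorem gives
$$\omega=\int_I\sigma[W\setminus A_t(\epsilon)]\,dt+\int_{[0,1]\setminus I}g\,dt+(\nu\otimes\sigma)\big[A(\epsilon)\triangle(I(\epsilon)\times W)\big]. \tag{12}$$
Define $u(t)=J_\nu(A(\epsilon),I(\epsilon)\times A_t(\epsilon))$ for $t\in I$, and $u(t)=1$ otherwise. The left side of (8) is at most $2\,\mathbb Eu(T)$.

Because $(\nu\otimes\sigma)[A(\epsilon)]=1$, we have $u(t)\le\omega+\sigma[W\setminus A_t(\epsilon)]$ for $t\in I$. Also $g\le\sigma[W]\lesssim1$ and $\|g\|_q\ge\frac12$, so $\pi\lesssim g\lesssim1$. It follows from (12) that $\int u\pi\lesssim\omega$.

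Now use the variational inequality for relative entropy, the bound $e^u\le1+2u$ on $[0,1]$, and (9):
$$\mathbb Eu(T)\le\mathrm{KL}(p\,\|\,\pi)+\ln\int e^u\pi\ \le\ \frac d\theta+2\int u\pi\ \lesssim\ d+\omega .$$
If $I=F$, then (11) proves (8). Otherwise $\mathbb Eu(T)\lesssim\sqrt d$. For small $d$ this implies $\mathbb P(T\in I)\ge\frac34$, whereas $|I|<\frac12$. Pinsker's inequality gives $h\ge\frac18$. Hence $\sqrt d\lesssim\sqrt{dh}$, and (8) follows again. $\square$

**Lemma 5 (Stability for one set).** *For every compact $A\subset[0,1]^n$ of positive volume, there is a binary cell $Q$ with*
$$J(A,Q)\ \lesssim\ \xi:=\Delta(A)+\sqrt{\Delta(A)\ln(1/\operatorname{vol}(A))}.$$

*Proof.* Let $X$ be uniform on $A$. Let $A^{(i)}\subset[0,1]^{n-i}$ be the slice obtained by fixing the first $i$ coordinates to those of $X$. Almost surely it has positive volume. Given those coordinates, the rest of $X$ is uniform on it.

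Apply Lemma 4 to $A^{(i-1)}$ to obtain $d_i$, $h_i$ and $I_i$. To make $I_i$ measurable, take the first minimizer of the left side of (8). The conditional density of $X_i$, evaluated at $X_i$, is $\operatorname{vol}(A^{(i)})/\operatorname{vol}(A^{(i-1)})$. Both of the following sums therefore telescope:
$$\sum_i\mathbb E\,d_i=\Delta(A),\qquad\sum_i\mathbb E\,h_i=\ln\frac1{\operatorname{vol}(A)}.$$

Let $Q_X=I_1\times\dots\times I_n$. As $i$ runs from 0 to $n$, the sets
$$I_1(\epsilon)\times\dots\times I_i(\epsilon)\times A^{(i)}(\epsilon)$$
lead from $A(\epsilon)$ to $Q_X(\epsilon)$. The $J_\nu$ distance between consecutive sets is the one that appears in (8). Sum (8) over $i$, and use the triangle inequality, a union bound and Cauchy–Schwarz. This gives
$$\mathbb P(X\notin Q_X)+\mathbb E\,J_\nu\big(A(\epsilon),Q_X(\epsilon)\big)\lesssim\xi. \tag{13}$$

It remains to replace the random cell by a fixed one. Choose a binary cell $Q$ that minimizes $\delta=J_\nu(A(\epsilon),Q(\epsilon))$. By (13), $\delta\lesssim\xi$.

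Two distinct subcubes intersect in at most half of the larger one. Thus the expansions of distinct cells are at $J_\nu$ distance at least $\frac12$. Every cell other than $Q$ consequently has its expansion at distance at least $\frac14$ from $A(\epsilon)$. By (13), $\mathbb P(Q_X\ne Q)\lesssim\xi$, and so
$$\operatorname{vol}(A\setminus Q)=\mathbb P(X\notin Q)\operatorname{vol}(A)\lesssim\xi\operatorname{vol}(A).$$

Since $J\le1$, we may assume that $\xi$ is small. Then
$$\operatorname{vol}(Q)^\theta=\nu^n[Q(\epsilon)]\le\frac{\nu^n[A(\epsilon)]}{1-\delta}=\frac{e^{\Delta(A)}}{1-\delta}\operatorname{vol}(A)^\theta ,$$
so $\operatorname{vol}(Q)-\operatorname{vol}(A)\lesssim\xi\operatorname{vol}(A)$. The lemma follows from the identity
$$\operatorname{vol}(A\triangle Q)=2\operatorname{vol}(A\setminus Q)+\operatorname{vol}(Q)-\operatorname{vol}(A). \qquad\square$$

*Proof of Theorem 3.* We may assume $\eta\le1$ and discard the sets of volume zero. There are only finitely many binary cells in a given dimension, so inner approximation reduces the problem to compact sets.

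Because the expansions are disjoint, $\sum_cw_ce^{\Delta(A_c)}\le1$. Using $e^x\ge1+x$, we get
$$\sum_cw_c\,\Delta(A_c)\le\eta .$$
Adding the entry $1-\sum_cw_c$ turns $(w_c)$ into a probability vector, so
$$\sum_cw_c\ln\frac1{\operatorname{vol}(A_c)}=\frac1\theta\sum_cw_c\ln\frac1{w_c}\le\frac{\ln(m+1)}\theta .$$
Lemma 5 and Cauchy–Schwarz now give cells $Q_c$ with
$$\sum_cw_cJ(A_c,Q_c)\lesssim\eta+\sqrt{\eta\ln(m+1)}\lesssim\sqrt{\eta\ln m}.$$

If $\eta=0$, each $A_c$ agrees with $Q_c$ up to a null set. Two cells whose subcubes intersect would overlap in positive volume, so the subcubes are disjoint. Their proportions of $\{0,1\}^n$ are the numbers $w_c$, which sum to 1. Hence they form a partition. Conversely, the cells of any partition into subcubes are separated and give equality in (6). $\square$
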